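# Correlations between Lyapunov exponents in the thermodynamic limit of a conductor with transverse structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of $\ln TT^\dagger$, where $T$ is the transfer matrix of a long disordered wire, have a Gaussian limiting distribution. Endesfelder suggested that its covariance matrix might become diagonal as the number $N$ of channels tends to infinity. We show that this fails for the Mello–Tomsovic model on a periodic $d$-dimensional bar of width $W$, with backscattering within each channel and forward scattering between neighbouring channels. Let $f$ be the ratio of the forward to the backward scattering rate.

For $d\ge4$ with fixed $f$ above an explicit threshold, and for $d=3$ with $f\sim f_*\ln W$, $f_*>4/\pi$, we calculate to order $1/N$ any fixed number of the largest Lyapunov exponents and their covariances. Any two of them have the same limiting correlation coefficient. It is an explicit function of two lattice Green's functions and lies strictly between $0$ and $1/3$.

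For $d\ge3$ and every fixed $f>0$, we prove that the full covariance matrix differs as a quadratic form from every diagonal matrix by a factor of at least $cW^{d-2}/\ln W$.

## I. Introduction

For a time-reversal invariant wire with $N$ channels and length $L$, write the eigenvalues of $TT^\dagger$ as $e^{\pm\Gamma_m}$ with $0\le\Gamma_1\le\dots\le\Gamma_N$. As $L\to\infty$,

$$L^{-1/2}(\Gamma_m-2\alpha_mL)_{m\le N}\ \Longrightarrow\ \mathcal N(0,2\mathcal A).\tag{1}$$

Here the $\alpha_m$ are the Lyapunov exponents and $\mathcal A$ is a symmetric matrix. Wires without transverse structure obey the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [2,3], which gives, in units of the mean free path,

$$\alpha_m=\frac m{N+1},\qquad \mathcal A_{mn}=\frac{2\delta_{mn}}{N+1}.\tag{2}$$

Endesfelder [1] derived (1) for wires with transverse structure. He expressed its parameters through the stationary process of the eigenvectors of $TT^\dagger$, whose distribution is in general unknown. He asked for explicit values beyond (2). In view of the weak correlations seen in simulations [4], he also suggested that $\mathcal A$ might be diagonal in the thermodynamic limit.

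We treat both questions for a short-range model in the class of Mello and Tomsovic [5], with the local backscattering of Chalker and Bernhardt [6]. Theorem 1 gives the exact limit at the upper end of the spectrum, for $d\ge4$ above a fixed threshold of forward scattering and for $d=3$ above a logarithmic one. The correlation coefficients do not vanish there. Theorem 2 excludes an asymptotically diagonal $\mathcal A$, in the sense of quadratic forms, for all $d\ge3$ and all fixed scattering rates.

Explicit results so far mostly rest on weak-disorder expansions at fixed width [7] or on isotropy, as in Grabsch's recent exact Lyapunov spectrum [8]. In one transverse dimension, the fluctuations of two non-crossing polymers have been calculated with replicas [9]. Covariances of Lyapunov exponents in chaotic chains have been studied numerically [10]. The form "multiple of the identity plus a constant" which we find is that of the two-parameter scaling equation of Brouwer, Mudry and Furusaki for chiral wires [11]. Here it arises without chiral symmetry, and both parameters are calculated from a short-range model.

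Our proofs use several known ideas.

- The range of Theorem 1 corresponds to the $L^2$ phase of directed polymers [12] and to its marginal version [13].
- Averaging over a length proportional to the cross-section is the finite systems scheme, developed for scalar fields in [14].
- Closed moment equations for conservative noise appear in [15].
- The contraction argument follows Le Page [16], and the use of overlaps with a stationary frame follows Benoist and Quint [17].
- The Fisher information identity of Appendix C is of the type used in [18].

Section II defines the model and states the results. Section III sets up the Langevin equations, and Secs. IV and V prove the two theorems. Three appendices contain the supporting calculations.

## II. The transfer matrix model and the results

The channels are the $N=W^{d-1}$ sites of the torus $(\mathbb Z/W\mathbb Z)^{d-1}$, with $W\ge3$. The unit of length is the backscattering mean free path. Put $f_{kj}=f/(2d-2)$ for neighbouring sites and $f_{kj}=0$ otherwise.

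The transfer matrix maps amplitudes $(\psi,\bar\psi)$ to amplitudes of the same form. We therefore regard $T=T(L)$ as the real-linear solution map on $\mathbb C^N$ of the Stratonovich equation

$$d\psi_k=\sum_j dK_{kj}\circ\psi_j+d\beta_k\circ\bar\psi_k.\tag{3}$$

The $\beta_k$, and the $K_{kj}=-\bar K_{jk}$ of different bonds, are independent isotropic complex Brownian motions, with $\mathbb E|d\beta_k|^2=dL$ and $\mathbb E|dK_{kj}|^2=f_{kj}dL$. In the notation of [1], $1/l^b_{kj}=\delta_{kj}$ and $1/l^f_{kj}=f_{kj}$. The map $T$ preserves the symplectic form $\operatorname{Im}\sum_k\bar\psi_k\psi'_k$, and its singular values are $e^{\pm\Gamma_m/2}$.

Let $(\Delta h)_k=\sum_jf_{kj}(h_j-h_k)$, and let $-\lambda_q\in[-2f,0]$ be its eigenvalue at wave vector $q$. Define the Green's functions

$$g(k)=\frac1N\sum_{q\ne0}\frac{e^{iqk}}{\lambda_q},\qquad \tilde g(k)=\frac1N\sum_q\frac{e^{iqk}}{2+\lambda_q}.$$

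We take $W\to\infty$, after $L\to\infty$, in one of two regimes:

- **(I)** $d\ge4$ and $f>0$ is fixed.
- **(II)** $d=3$ and $f/\ln W\to f_*\in(0,\infty)$.

Then $g(0)$ and $\tilde g(0)$ have limits $g_0$ and $\tilde g_0$. In (I) these are the corresponding integrals over the Brillouin zone. In (II) we have $g_0=2/(\pi f_*)$ and $\tilde g_0=0$, and $1/f$ is to be read as $0$ in the following definitions:

$$x=2g_0-\frac1f,\qquad y=g_0-\frac2f+\frac{3\tilde g_0}{1-2\tilde g_0}.\tag{4}$$

Both numbers are positive. In (I) this follows from Jensen's inequality, which gives $g_0\ge1/f$ and $\tilde g_0\ge1/(2+f)$.

**Theorem 1.** *Assume (I) or (II). If $x<1$, put*

$$\kappa_1=\frac23\Big(\frac2{1-x}+\frac1{1+y}\Big),\qquad \kappa_2=\frac23\Big(\frac1{1-x}-\frac1{1+y}\Big).$$

*Then, for all fixed $a,b\ge1$,*

$$N(1-\alpha_{N+1-a})\to\frac{a\kappa_1+\kappa_2}2,\qquad N\mathcal A_{N+1-a,\,N+1-b}\to\kappa_1\delta_{ab}+\kappa_2.\tag{5}$$

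*In particular, for $a\ne b$ the correlation coefficient in (1) converges to*

$$\frac{\kappa_2}{\kappa_1+\kappa_2}=\frac{x+y}{3(1+y)}\in\big(0,\tfrac13\big).\tag{6}$$

*If $x\ge1$, then $N(1-\alpha_N)\to\infty$.*

For $d=4$, $fg_0=1.516\ldots$ is Watson's integral, so $x<1$ means $f>2.03\ldots$. In regime (II) the condition is $f_*>4/\pi$, and (6) equals $2/(2+\pi f_*)$. The coefficient tends to $1/3$ as $x\uparrow1$. The DMPK values (2) correspond to $x=y=0$.

**Theorem 2.** *Let $d\ge2$ and $f>0$. There are $C,c>0$, depending only on $d$ and $f$, such that for all $W\ge3$*

$$\sum_{m,n}\mathcal A_{mn}\ge\frac N{2(1+f)},\tag{7}$$

*and, for all $m,n$,*

$$\mathcal A_{mm}+\mathcal A_{nn}-2\mathcal A_{mn}\le C\,W\ln W\,|\alpha_m-\alpha_n|.\tag{8}$$

*If a diagonal matrix $\mathcal D\ge0$ satisfies $\mathcal D\le\mathcal A\le s\mathcal D$ as quadratic forms, then*

$$s\ge c\,W^{d-2}/\ln W.$$

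## III. Langevin equations

Give $\mathbb C^N=\mathbb R^{2N}$ its real scalar product. A *$p$-frame* $u=(u^1,\dots,u^p)$ is a real $2N\times p$ matrix with orthonormal columns. Gram–Schmidt orthogonalization gives

$$T(L)u=u(L)R(L),\qquad \Lambda_a(L)=2\ln R_{aa}(L),$$

with $R$ upper triangular and $R_{aa}>0$. The frame $u(L)$ is a Markov process.

Put $\hat R=e^{-L}R$ and $\phi=e^{-L}Tu=u(L)\hat R$. Each column of $\phi$ solves the Itô equation

$$d\phi_k=\sum_jdK_{kj}\phi_j+d\beta_k\bar\phi_k-\tfrac12(1+f)\phi_k\,dL.\tag{9}$$

We write $\mathcal L$ for the generator of (9), acting on functions of several columns. We write $[X,Y]$ for quadratic covariation per unit length, and $[X]=[X,X]$.

The Gram matrix $G=\phi^T\phi=\hat R^T\hat R$ is a martingale:

$$dG_{ab}=2\operatorname{Re}\sum_kd\bar\beta_k\,\phi^a_k\phi^b_k.$$

For a frame define

$$Q_{ab,a'b'}=\operatorname{Re}\sum_ku^a_ku^b_k\bar u^{a'}_k\bar u^{b'}_k,\qquad \rho_k=\sum_a|u^a_k|^2,\qquad I=\sum_k\rho_k^2,\qquad J(L)=\int_0^LI.$$

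The quantity $\Lambda_1+\dots+\Lambda_a-2aL$ is the logarithm of the leading $a\times a$ minor of $G$. Itô's formula at $G=1$ and the Markov property give

$$d\Lambda_a=(2-\omega_a)dL+dM_a,\qquad \omega_a=Q_{aa,aa}+2\sum_{b<a}Q_{ab,ab},\qquad [M_a,M_b]=2Q_{aa,bb},\tag{10}$$

where the $M_a$ are martingales. Note that $|Q|\le I$ and $\sum_a\omega_a=I$.

If $u\in U(N)$, then $u(L)\in U(N)$, because $T$ is symplectic. This is the eigenvector process of [1,2].

Write (3) as $d\psi=\sum_\mu X_\mu\psi\circ dB_\mu$ with standard real Brownian motions. The forward generators generate $su(N)$. The two backward generators of a site have its phase rotation as commutator. Since $u(N)$ acts irreducibly on its complement in $sp(2N,\mathbb R)$, the $X_\mu$ generate the whole symplectic algebra.

We use the following standard fact [19]. If smooth vector fields and their brackets span the tangent spaces of a compact connected manifold, then the diffusion generated by half the sum of their squares has a smooth positive transition density. Consequently the process on $U(N)$ has a unique stationary law $\nu$, with a smooth positive density $q_{\rm stat}$. It mixes exponentially for each fixed $W$.

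Solving the Poisson equation for $\omega_a$ gives

$$\Lambda_a(L)=2\alpha_{N+1-a}L+\mathcal M_a(L)+\chi_a(u)-\chi_a(u(L)),\qquad \mathbb E_\nu\mathcal M_a\mathcal M_b=2\mathcal A_{N+1-a,\,N+1-b}L.\tag{11}$$

Here $\mathcal M_a$ is a continuous additive martingale and $\chi_a(u)=\lim_{L\to\infty}(\mathbb E_u\Lambda_a-\mathbb E_\nu\Lambda_a)$. The constants are those of (1) by the martingale central limit theorem and Lemma 7 below. The proof of that lemma does not use (11).

## IV. The limiting distribution of the largest exponents

Throughout this section we assume (I) or (II), $p$ is fixed and $W$ is large. Positive constants $C,c,\delta$ may change from line to line. They do not depend on $W$ or on the initial frame.

### A. Two quartic forms

For a single vector $\phi$ write $\rho_k=|\phi_k|^2$, $Z=\sum_k\rho_k$ and $P=\sum_k\rho_k^2$. For a pair write $\bar\phi^a_k\phi^b_k=w^{ab}_k+i\sigma^{ab}_k$, and

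$$\sigma=\sigma^{12},\qquad S=\sum_k\sigma_k^2,\qquad D_{kj}=w^{11}_kw^{22}_j+w^{22}_kw^{11}_j-2w^{12}_kw^{12}_j.$$

Let $e$ be a neighbour of the origin and $\mathbb 1_0$ the indicator function of the origin. Put

$$\theta=g(0)-g(e)=\frac{1-1/N}f,\qquad \tilde\theta=\tilde g(0)-\tilde g(e)=\frac{1-2\tilde g(0)}f,\qquad h=\frac g2-\frac\theta4\mathbb 1_0+\frac\theta N.$$

The two forms are

$$V(\phi)=\sum_{k,j}h(k-j)\rho_k\rho_j,$$

$$\tilde V(\phi^1,\phi^2)=\sum_{k,j}\Big(\tfrac12g(k-j)D_{kj}+\frac{3\theta}{\tilde\theta}\tilde g(k-j)\sigma_k\sigma_j\Big)-2\theta S.$$

**Lemma 1.** *There are numbers $x_W\to x$ and $y_W\to y$ such that*

$$\mathcal LV=\frac{Z^2}N-\frac{1-x_W}2P,\qquad \mathcal L\tilde V=\frac{2\det G}N-4(1+y_W)S.\tag{12}$$

*The kernel $h$ is positive semidefinite, $V>0$ for $\phi\neq0$, and $[V]\le CVP$.*

This is proved in Appendix A.

Put $\zeta=W^2/(fN)$, which tends to zero in both regimes. For $q=2\pi n/W$ with $|n_i|\le W/2$ we have $\zeta N\lambda_q\ge c|n|^2$. Hence

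$$\|g\|_2^2\le C\zeta N,\qquad g\ge-C\zeta.\tag{13}$$

The first bound is Parseval's identity combined with $g(0)\le C$. For the second, split $g=\int_0^\infty(e^{s\Delta}\mathbb 1_0-1/N)\,ds$ at $s=\zeta N$. The first part is at least $-\zeta$. The modulus of the second is at most $N^{-1}\sum_{q\ne0}e^{-\zeta N\lambda_q}/\lambda_q\le C\zeta$.

We measure the concentration of a vector or a frame with density $\rho$ by

$$\varepsilon=\big\||g|*\rho\big\|_\infty+\|\rho\|_2.$$

It satisfies

$$\varepsilon\le C(\zeta N)^{1/2}\|\rho\|_2,\qquad V\le C\varepsilon Z\le CZ^2,\qquad \varepsilon^2\le C(V+\zeta Z^2),\tag{14}$$

where the statements involving $V$ concern single vectors. Only the last needs comment. Since $h(0)\to x/4>0$ and $h\ge-C\zeta$, we have $P\le C(V+\zeta Z^2)$. Moreover $|g|\le2h+\theta\mathbb 1_0/2+C\zeta$, and positive semidefiniteness gives $|h*\rho|^2\le h(0)V$.

**Lemma 2.** *Let $F(\phi)$ be $V(\phi c)$ for a unit vector $c\in\mathbb R^p$, or $\tilde V(\phi^a,\phi^b)$. The process $F(u(L))$ satisfies*

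$$|F(u)|\le C\varepsilon,\qquad \operatorname{drift}F(u)=(\mathcal LF)(u)+O(\varepsilon I),\qquad [F(u)]\le C\varepsilon^2I,$$

*where $\varepsilon$ and $I$ refer to the frame $u(L)$.*

*Proof.* It suffices to calculate at $L=0$. The function $F(\phi\hat R^{-1})$ is a polynomial in the entries of $\hat R^{-1}$. Its coefficients are bounded linear combinations of sums

$$\Sigma=\sum_{k,j}\kappa(k-j)z_kz'_j,\qquad \kappa\in\{g,\ \tilde g,\ \theta\mathbb 1_0,\ 1/N\},$$

where $z,z'$ are among the $w^{ab},\sigma^{ab}$.

We have $|z|\le\rho$ and $\|\tilde g\|_2\le1/2$, so $|\kappa*z|\le C\varepsilon$. Thus $|\Sigma|\le C\varepsilon$, and backscattering contributes at most $C\varepsilon^2I$ to $[\Sigma]$.

Each kernel satisfies $\|\kappa-\kappa(\cdot+e)\|_2^2=(2/f)\langle\kappa,-\Delta\kappa\rangle\le C/f$. The squared difference of $\kappa*z$ across a bond is therefore at most $CI/f$. Forward scattering only moves $z$ across bonds (Appendix A), so it contributes at most

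$$C\frac If\sum_{k,j}f_{kj}\rho_k\rho_j\le CI^2\le C\varepsilon^2I.$$

Finally, $\hat R^{-1}$ is a smooth function of the martingale $G$, so its drift and covariations are $O(I)$. The product rule proves the lemma. ∎

### B. Self-averaging over a length $N$

**Lemma 3.** *Let $x<1$. For each fixed integer $n$ there are $\delta,C$ such that, for every initial $p$-frame,*

$$\mathbb E\sup_{L\le nN}Z(\phi^a)^2+\mathbb E\int_0^{nN}P(\phi^a)\le C,\tag{15}$$

$$\mathbb E\,e^{\delta J(nN)}\le C,\qquad \mathbb E\sup_{L\le nN}\big(\|\hat R\|+\|\hat R^{-1}\|\big)^\delta\le C.\tag{16}$$

This is proved in Appendix B.

**Lemma 4.** *Let $x<1$ and $a\ne b$. In mean square, uniformly in the initial $p$-frame,*

$$\int_N^{2N}Q_{aa,aa}\to\kappa_1+\kappa_2,\qquad \int_N^{2N}Q_{ab,ab}\to\frac{\kappa_1}2,\qquad \int_N^{2N}Q_{aa,bb}\to\kappa_2.\tag{17}$$

*Proof.* All estimates below are uniform in the initial frame. We first show that

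$$\sup_{N\le L\le2N}\varepsilon(u(L))\to0\quad\text{in probability}.\tag{18}$$

Let $\tau$ be the first length at which $NI\le\zeta^{-1/2}$. If $\tau>N$, then $J(N)\ge\zeta^{-1/2}$, which has vanishing probability by (16). By (14), $\varepsilon(u(\tau))\le C\zeta^{1/4}$.

Restart (9) from $u(\tau)$ and follow it for a length $2N$. For each column, $V$ is initially $o(1)$. Lemma 1 gives, for small fixed $\delta$,

$$\mathcal LV^{1+\delta}\le(1+\delta)V^\delta\Big(\frac{Z^2}N-\frac{1-x_W}2P+C\delta P\Big)\le\frac{2V^\delta Z^2}N.$$

By (14) and Jensen's inequality, the integral $A$ of the right side over the length $2N$ obeys

$$A\le C\zeta^{\delta/2}\,\sup Z^{2+\delta}\,\Big(\int P\Big)^{\delta/2}.$$

It tends to zero in probability by (15). Stopping when the running integral reaches $\eta$ gives, for all $s,\eta>0$,

$$\operatorname{Prob}(\sup V^{1+\delta}\ge s)\le\frac{o(1)+\eta}s+\operatorname{Prob}(A\ge\eta).$$

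Hence $\sup V\to0$ in probability. Since $\varepsilon(u)\le\|\hat R^{-1}\|^2\sum_a\varepsilon(\phi^a)$, the bounds (14)–(16) prove (18).

Now integrate Lemma 2 over $[N,2N]$. The boundary terms, the drift error and the martingale all vanish in probability, by (16) and (18). For every fixed unit vector $c$, (12) therefore yields

$$\int_N^{2N}P(uc)\to\frac2{1-x}=\kappa_1+\kappa_2,\qquad 2\int_N^{2N}S(u^a,u^b)\to\frac1{1+y}=\frac{\kappa_1}2-\kappa_2.$$

With $u^\pm=(u^a\pm u^b)/\sqrt2$ we have the identities

$$Q_{aa,aa}=P(u^a),\qquad Q_{ab,ab}-Q_{aa,bb}=2S(u^a,u^b),$$

$$Q_{aa,bb}+2Q_{ab,ab}=P(u^+)+P(u^-)-\tfrac12P(u^a)-\tfrac12P(u^b).$$

They give (17) in probability. The integrals are bounded by $J(2N)$, so (16) gives convergence in mean square. ∎

### C. Loss of memory

Lemma 4 concerns lengths of order $N$, whereas $\mathcal A$ is defined by $L\to\infty$. The next lemma allows us to exchange the limits.

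**Lemma 5.** *Let $x<1$. For all $p$-frames $u,u'$, all $a\le p$ and all integers $j\ge0$,*

$$|\mathbb E_u\Lambda_a(jN)-\mathbb E_{u'}\Lambda_a(jN)|\le C.$$

*Proof.* Extend $u$ to a $2p$-frame whose span contains $u'$, and let $R,\Lambda$ refer to this frame. For $a<b$ put $Y_{ab}=\Lambda_a-\Lambda_b$. By (10), Lemmas 3 and 4 and the Markov property,

$$\mathbb EY_{ab}(nN)\ge(n-1)(\kappa_1-o(1))-C,$$

with $C$ independent of $n$. Fix $n$ so that this is at least $1$.

By (16), $Y_{ab}(nN)$ has a bounded exponential moment. For small $\delta$, and every initial $2p$-frame, we thus have $\mathbb Ee^{-\delta Y_{ab}(nN)}\le1-\delta+C\delta^2<1$. Iteration gives

$$\mathbb Ee^{-\delta Y_{ab}(jN)}\le Ce^{-cj}.\tag{19}$$

Write $R(jN)=R_j\cdots R_1$, with one factor for each segment of length $N$. Decompose $R_i=\operatorname{diag}(R_i)\,U_i$, and put $\Theta_i=\operatorname{diag}R(iN)$. Then

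$$R(jN)=\Theta_j\,\tilde U_j\cdots\tilde U_1,\qquad \tilde U_i=\Theta_{i-1}^{-1}U_i\Theta_{i-1}.$$

The matrix $\tilde U_i$ has unit diagonal, and its entries above the diagonal are $(U_i)_{ab}\,e^{-Y_{ab}((i-1)N)/2}$. By (16) and (19), a small fixed moment of each such entry is at most $Ce^{-ci}$. Therefore $\sum_i\mathbb E\ln\|\tilde U_i\|\le C$.

The squared volume spanned by $T(jN)u'$ is at most $\|\wedge^pR(jN)\|^2$. Its logarithm is consequently at most

$$\sum_{a\le p}\Lambda_a(jN)+\sum_{a<b}\max\big(0,-Y_{ab}(jN)\big)+2p\sum_i\ln\|\tilde U_i\|.$$

Taking expectations gives $\mathbb E_{u'}\sum_{a\le p}\Lambda_a\le\mathbb E_u\sum_{a\le p}\Lambda_a+C$. Exchange $u$ and $u'$, and take differences in $p$. ∎

### D. Proof of Theorem 1

Start from $\nu$ and retain the first $p$ columns.

Suppose $x<1$, and put $B_i=\int_{(i-1)N}^{iN}\omega_a$. This sequence is stationary, and by Lemma 4

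$$\mathbb EB_1\to a\kappa_1+\kappa_2,\qquad \operatorname{Var}B_1\to0.$$

Since $\mathbb EB_1=2N(1-\alpha_{N+1-a})$, the first formula in (5) follows.

By Lemma 5, the conditional mean of $B_{i+1}+\dots+B_j$, given the noise up to length $iN$, varies by at most $C$. Hence, uniformly in $j$,

$$\frac1j\operatorname{Var}\sum_{i\le j}B_i\le\operatorname{Var}B_1+C\,\mathbb E|B_1-\mathbb EB_1|\to0.$$

On the other hand,

$$\frac1j\mathbb EM_a(jN)M_b(jN)=2\,\mathbb E\int_0^NQ_{aa,bb}\to2(\kappa_1\delta_{ab}+\kappa_2).$$

Insert these in (10) and bound the cross terms by the Cauchy–Schwarz inequality. Letting $j\to\infty$ and then $W\to\infty$ proves the second formula in (5).

Now let $x\ge1$ and $p=1$, so that $2(1-\alpha_N)=\mathbb EP(u)$. Suppose that $N\mathbb EP(u)$ is bounded along a subsequence. Then $V=V(u)\to0$ in probability along it, by (14).

Given $\eta>0$, choose a smooth function $\Phi$ with the following properties:

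- $0\le\Phi'\le1$ and $|s\Phi''(s)|\le\eta$;
- $\Phi'=1$ near $0$, and $\Phi'=0$ on $[\eta^2,\infty)$.

By stationarity, the drift of $\Phi(V)$ has mean zero. Lemma 2, (12) and $\varepsilon^2\le C(V+\zeta)$ then give

$$0\ge\frac{\mathbb E\Phi'(V)}N-(C\eta+o(1))\,\mathbb EP.$$

Since $\mathbb E\Phi'(V)\to1$, this is a contradiction for small $\eta$. ∎

## V. The covariance matrix at arbitrary scattering strength

In this section constants depend only on $d$ and $f$. For $u,v\in U(N)$, regarded as real frames, let $O_p(u,v)$ be the leading $p\times p$ block of $v^Tu$.

**Lemma 6.** *If $u\in U(N)$ is fixed and $v$ has law $\nu$, then for every $p\le N$*

$$\mathbb E\ln\big(1+\|O_p(u,v)^{-1}\|\big)\le CW\ln W.$$

This is proved in Appendix C.

**Lemma 7.** *There is $\ell=CW\ln W$ such that, for all $u\in U(N)$, $a\le N$ and $L\ge0$,*

$$\mathbb E_u|\Lambda_a(L)-\Gamma_{N+1-a}(L)|\le\ell.$$

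*Proof.* Put $\pi_a=\ln|\det O_a/\det O_{a-1}|$, with $\det O_0=1$ and $\|O_0^{-1}\|=0$. The Schur complement formula gives

$$\|O_a^{-1}\|^{-1}\le e^{\pi_a}\le1+\|O_{a-1}^{-1}\|.\tag{20}$$

Let $v$ have law $\nu$ and be independent of $T=T(L)$. Orthogonalize $T^Tv=v'R'$. Each $X_\mu$ is symmetric or antisymmetric, so $T^T$ has the law of $T$. Hence $v'$ also has law $\nu$. Evaluating the leading minors of $v^TTu$ in two ways gives

$$\Lambda_a(L)-2\ln R'_{aa}=2\pi_a(u,v')-2\pi_a(u(L),v).$$

By (20) and Lemma 6, the mean modulus of the right side is at most $CW\ln W$.

It remains to compare $R'_{aa}$ with the singular value $s_a=e^{\Gamma_{N+1-a}/2}$. By the polar decomposition, the first $N$ right singular vectors of $T^T$ form a frame $u''\in U(N)$, which is independent of $v$. Write $O_a=O_a(u'',v)$.

The number $R'_{aa}$ is the minimum of $|T^Tz|$ over $z\in v^a+\operatorname{span}(v^1,\dots,v^{a-1})$. Every such $z$ satisfies $|T^Tz|\ge s_a/\|O_a^{-1}\|$. One of them is orthogonal to the first $a-1$ singular vectors and has norm at most $1+\|O_{a-1}^{-1}\|$. Thus $R'_{aa}/s_a$ obeys the bounds in (20), and Lemma 6 applies again. ∎

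**Proof of (8).** Let $a<b$, $m=N+1-a$ and $n=N+1-b$. Put $\mu=2(\alpha_m-\alpha_n)\ge0$ and $\mathcal M=\mathcal M_a-\mathcal M_b$.

Lemma 7 gives $|\chi_a|,|\chi_b|\le2\ell$. Since $\Gamma_m\ge\Gamma_n$, it also shows that the negative part of $\Lambda_a-\Lambda_b$ has mean at most $2\ell$. By (11), the negative part of $\mathcal M(L)$ has mean at most $\mu L+10\ell$.

The martingale has mean zero. If $\mu L\le\ell$, then $\mathbb E_u|\mathcal M(L)|\le22\ell$ for every $u$, and Doob's inequality gives

$$\operatorname{Prob}_u\Big(\sup_{s\le L}|\mathcal M(s)|\ge44\ell\Big)\le\frac12.$$

By continuity and the strong Markov property, the level $44\ell j$ is reached with probability at most $2^{-j}$. Hence

$$2(\mathcal A_{mm}+\mathcal A_{nn}-2\mathcal A_{mn})L=\mathbb E_\nu\mathcal M(L)^2\le C\ell^2.$$

Letting $L$ increase to $\ell/\mu$ proves (8).

**Proof of (7).** For $u\in U(N)$ we have $I=N$. Regard $u$ as a complex matrix and put $r_{kj}=\sum_au^a_ku^a_j$. By (10), $\sum_a\Lambda_a-NL$ is a martingale with quadratic variation rate $2\sum_k|r_{kk}|^2$. Therefore

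$$\sum_{m,n}\mathcal A_{mn}=\sum_k\mathbb E_\nu|r_{kk}|^2.$$

The real span of $u$ is $\{\psi:\psi=r\bar\psi\}$. Differentiating this relation with (3) gives the Stratonovich equation

$$dr=dK\,r-r\,d\bar K+d\beta-r\,d\bar\beta\,r,\qquad \beta=\operatorname{diag}(\beta_k).$$

The Itô drift of $r_{kk}$ is $-(1+f)r_{kk}$. Its noise term $d\beta_k$ is orthogonal to all the others, so $[r_{kk},\bar r_{kk}]\ge1$. Stationarity gives $2(1+f)\mathbb E_\nu|r_{kk}|^2\ge1$, which proves (7).

**Completion of the proof of Theorem 2.** Let $\mathcal D\le\mathcal A\le s\mathcal D$. Sum (8) over consecutive indices and use $0\le\alpha_1\le\dots\le\alpha_N\le1$. This gives $\operatorname{tr}\mathcal D\le CW\ln W$. Testing the upper bound on the constant vector gives $N/(2+2f)\le s\operatorname{tr}\mathcal D$. ∎

## VI. Conclusion

The correlations in Theorem 1 have a simple origin. Equivalent channels fix the ratio of the two quartic averages in (12). A transverse structure multiplies one of them by $1/(1-x)$ and the other by $1/(1+y)$. The mismatch is a fluctuation shared by the largest exponents, of the same order as their individual fluctuations. In three dimensions the coefficient $2\ln W/(\pi f+2\ln W)$ is small when $f$ is large compared with $\ln W$, but it grows with the width within the range of the theorem.

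Theorem 1 does not concern the smallest exponents, which govern the conductance. For $d=3$ at fixed $f$, Theorem 2 shows that the off-diagonal elements of $\mathcal A$ cannot be neglected collectively, but it does not determine individual correlation coefficients. For $d=2$ the question remains open. Simulations of chaotic chains [10] suggest that (8) may hold in the bulk of the spectrum without the factor $W\ln W$.

## Appendix A: Derivation of the quartic identities

Put $z^{ab}_k=\bar\phi^a_k\phi^b_k$. By (9), its drift is $\Delta z^{ab}+\bar z^{ab}-z^{ab}$. Thus $w$ has drift $\Delta w$, and $\sigma$ has drift $(\Delta-2)\sigma$.

Backscattering adds the real noise $2\operatorname{Re}(d\bar\beta_k\phi^a_k\phi^b_k)$. It contributes $2\rho_k^2$ to $[\rho_k]$, and $-4\sigma_k^2$ to $[w^{11}_k,w^{22}_k]-[w^{12}_k]$.

The bond $\{k,j\}$ adds

$$dm^{ab}=\bar\phi^a_k\,dK_{kj}\,\phi^b_j+\bar\phi^a_j\,d\bar K_{kj}\,\phi^b_k$$

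to $z^{ab}_k$ and subtracts it from $z^{ab}_j$. The covariations are $[m^{ab},m^{a'b'}]=f_{kj}(z^{ab'}_kz^{a'b}_j+z^{ab'}_jz^{a'b}_k)$. In particular,

$$[m^{11}]=2f_{kj}w^{11}_kw^{11}_j,\qquad [\operatorname{Im}m^{12}]=f_{kj}\big(\tfrac12D_{kj}+\sigma_k\sigma_j\big),$$

$$2[m^{11},m^{22}]-2[\operatorname{Re}m^{12}]=-f_{kj}\big(D_{kj}-6\sigma_k\sigma_j\big).$$

Let $P_1,D_1,S_1$ be the sums of $f_{kj}\rho_k\rho_j$, $f_{kj}D_{kj}$ and $f_{kj}\sigma_k\sigma_j$ over ordered pairs. For a kernel $\kappa=\kappa(k-j)$ with the lattice symmetries, put $\kappa'=\kappa(0)-\kappa(e)$. The product rule gives

$$\begin{aligned}
\mathcal L\sum\kappa\,\rho_k\rho_j&=2\sum(\Delta\kappa)\rho_k\rho_j+2\kappa'P_1+2\kappa(0)P,\\
\mathcal L\sum\kappa\,D_{kj}&=2\sum(\Delta\kappa)D_{kj}-\kappa'(D_1-6S_1)-8\kappa(0)S,\\
\mathcal L\sum\kappa\,\sigma_k\sigma_j&=2\sum(\Delta\kappa-2\kappa)\sigma_k\sigma_j+\kappa'\big(\tfrac12D_1+S_1\big).
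\end{aligned}$$

We use $\Delta g=1/N-\mathbb 1_0$ and $(\Delta-2)\tilde g=-\mathbb 1_0$, together with $D_{kk}=2\sigma_k^2$ and $\sum_{k,j}D_{kj}=2\det G$.

The three terms of $V$ contribute

$$\frac{Z^2}N+(g(0)-1)P+\theta P_1,\qquad -\theta P_1+\frac\theta2(f-1)P,\qquad \frac{2\theta}NP.$$

The three terms of $\tilde V$ contribute

$$\frac{2\det G}N-(2+4g(0))S-\frac\theta2D_1+3\theta S_1,$$

$$-\frac{6\theta}{\tilde\theta}S+\frac{3\theta}2D_1+3\theta S_1,\qquad (4f+8)\theta S-\theta D_1-6\theta S_1.$$

All bond sums cancel. We obtain (12) with

$$x_W=2g(0)-\theta+\frac{4\theta-1}N,\qquad 4(1+y_W)=2+4g(0)+\frac{6\theta}{\tilde\theta}-(4f+8)\theta.$$

These converge to the values (4).

The Fourier transform of $h$ is $1/(2\lambda_q)-\theta/4\ge0$ for $q\ne0$, and $3\theta/4$ for $q=0$. Hence $h$ is positive semidefinite and $V\ge3\theta Z^2/(4N)$.

Put $H=h*\rho$. The Cauchy–Schwarz inequality gives $H_k^2\le h(0)V$, and $(H_k-H_j)^2\le2h'V=\theta V/2$ for neighbours. Since $P_1\le fP$,

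$$[V]=8\sum_kH_k^2\rho_k^2+4\sum_{k,j}f_{kj}(H_k-H_j)^2\rho_k\rho_j\le(8h(0)+2)VP.$$

This proves Lemma 1. ∎

## Appendix B: Moments of the Gram–Schmidt factor

We have $\mathcal LZ^2=2P$. By (12), the function $F=Z^2+4V/(1-x_W)\ge Z^2$ satisfies $\mathcal LF\le CF/N$. It is bounded on unit vectors. Gronwall's and Doob's inequalities give (15).

We next prove $\sup_u\mathbb E_uJ(N)\le C$ by induction on $p$, the case $p=0$ being trivial. Let $\rho',I',J'$ refer to the first $p-1$ columns. Put $\phi=\phi^p$ and $Z_\perp=\hat R_{pp}^2\le Z(\phi)$. By (10),

$$Z_\perp\exp\Big(2\int\sum_{b<p}Q_{pb,pb}\Big)$$

is a martingale with initial value $1$. Moreover $\sum_{b<p}Q_{pb,pb}\le(P(u^p)I')^{1/2}$.

Given $K_0$, choose $\eta\le1$ with $e^{2\sqrt{K_0\eta}}\le3/2$. Define two stopping lengths:

- $\tau_0$ is the first length at which $L=N$ or $J'=\eta$;
- $\tau$ is the first length at which $L=\tau_0$, or $Z_\perp=1/2$, or $\int P(u^p)=K_0$.

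Optional stopping gives $\mathbb EZ_\perp(\tau)\ge2/3$. With (15) and the Cauchy–Schwarz inequality this yields

$$\operatorname{Prob}\big(Z_\perp(\tau)>1/2\big)\ge2c_0,$$

where $c_0>0$ does not depend on $K_0$.

Up to $\tau$ we have $|u^p_k|\le\sqrt2\,\big(|\phi_k|+(Z\rho'_k)^{1/2}\big)$. Hence

$$\mathbb E\int_0^\tau P(u^p)\le32\,\mathbb E\int_0^\tau\big(P(\phi)+Z^2I'\big)\le C_0,$$

where $C_0$ does not depend on $K_0$ either. Take $K_0=C_0/c_0$. Then, for every initial frame,

$$\operatorname{Prob}\Big(\int_0^{\tau_0}P(u^p)<K_0\Big)\ge c_0.$$

Restart whenever this integral has grown by $K_0$. The restarted $\tau_0$ is no earlier than the original one, so the strong Markov property gives $\mathbb E\int_0^{\tau_0}P(u^p)\le K_0/c_0$. Restarting whenever $J'$ has grown by $\eta$ then gives

$$\mathbb E\int_0^NP(u^p)\le\frac{K_0}{c_0}\Big(1+\frac{\mathbb EJ'(N)}\eta\Big)\le C.$$

Since $I\le2I'+2P(u^p)$, the induction is complete.

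Khas'minskii's lemma [20] states that, for the integral $J$ of a nonnegative function of a Markov process, $\sup_u\mathbb E_u\,\delta J(N)\le1/2$ implies $\sup_u\mathbb E_ue^{\delta J(N)}\le2$. With the Markov property this gives the first bound in (16).

Finally, $\ln\det G=\sum_aM_a-J$ and $[\sum_aM_a]\le2I$. The exponential martingale inequality therefore bounds $\mathbb E\sup_{L\le nN}(\det G)^{-\delta}$ for small $\delta$. Together with (15) and

$$\|\hat R\|^2\le\operatorname{tr}G,\qquad \|\hat R^{-1}\|^2\le(\operatorname{tr}G)^{p-1}/\det G,$$

this proves the second bound, and with it Lemma 3. ∎

## Appendix C: Overlaps with the stationary frame

Let $E_{kj}$ be the matrix units. We call $iE_{kk}$, $E_{kj}-E_{jk}$ and $i(E_{kj}+E_{jk})$ the *elementary generators*. They form an orthogonal basis of $u(N)$. An elementary generator is *local* if it involves one site or two neighbouring sites.

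**Regularity of the stationary density.** Write $q=q_{\rm stat}$, and integrate with respect to Haar measure. The vector field of $X_\mu$ on $U(N)$ is $X_\mu u-uB$, where $B$ is upper triangular and $B+B^T=u^T(X_\mu+X_\mu^T)u$. As a map between Hilbert–Schmidt spaces, its derivative has norm at most $C$. Hence $|\operatorname{div}X_\mu|\le CN^2$.

Stationarity gives $\sum_\mu\int qX_\mu^2\ln q=0$. After integration by parts,

$$\sum_\mu\int\frac{|X_\mu q|^2}q=-\sum_\mu\int(\operatorname{div}X_\mu)\,X_\mu q.$$

By the Cauchy–Schwarz inequality, the left side is at most $\sum_\mu\sup|\operatorname{div}X_\mu|^2\le CN^5$.

The local two-site generators are fixed multiples of the forward $X_\mu$. The one-site generators annihilate $q$, because the law of the noise is invariant under diagonal phase rotations. Thus

$$\int|Xq|\le CN^3\quad\text{for every local }X.\tag{C1}$$

**One local step.** For $\xi\in\wedge^p\mathbb R^{2N}$, let $(\xi,v)$ be its scalar product with $v^1\wedge\dots\wedge v^p$. For local $X$, the function $F(t)=(\xi,e^{tX}v)$ is a trigonometric polynomial of degree at most two. Any nonzero such polynomial satisfies

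$$\int_0^{2\pi}\Big(\frac{\sup|F|}{|F(t)|}\Big)^{1/8}dt\le C.$$

Indeed, $|F|$ is a constant times a product of at most four factors $|e^{it}-z|$. The integral of $\big((1+|z|)/|e^{it}-z|\big)^{1/2}$ is bounded uniformly in $z$, and Hölder's inequality applies.

By (C1), the supremum of $q$ along the orbit $e^{tX}v$ has Haar integral at most $CN^3$. We average along these orbits and use $\sup|F'|\le2\sup|F|$. For $B=X$ or $B=e^{tX}$, acting on $\wedge^p\mathbb R^{2N}$, this gives

$$\mathbb E\left|\frac{(B\xi,v)}{(\xi,v)}\right|^{1/8}\le CN^3\quad\text{for every }\xi,\tag{C2}$$

with the convention $0/0=0$.

**Transport across the cross-section.** From now on $u$ and $v$ denote the first $p$ columns, $O=v^Tu$ and $\xi=u^1\wedge\dots\wedge u^p$. The matrix $O$ is almost surely invertible, since its determinant is a nonzero analytic function on $U(N)$. The projection $\Pi=uO^{-1}v^T$ satisfies

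$$\|\Pi\|=\|O^{-1}\|,\qquad \operatorname{tr}(X\Pi)=\frac{(X\xi,v)}{(\xi,v)}.$$

The matrices $\exp\big(\frac\pi2(E_{kj}-E_{jk})\big)$ are signed transpositions. Conjugation by such matrices along a shortest path turns any elementary generator into a local one, up to sign. Hence every elementary $X$ acts on $\wedge^p\mathbb R^{2N}$, up to sign, as a product of at most $dW$ operators covered by (C2).

Telescoping and Hölder's inequality give $\mathbb E|\operatorname{tr}(X\Pi)|^{1/(8dW)}\le CN^3$. We sum over the $N^2$ elementary generators and apply Jensen's inequality:

$$\mathbb E\ln\Big(1+\max_X|\operatorname{tr}(X\Pi)|\Big)\le CW\ln W.\tag{C3}$$

**Recovery of the projection.** Let $\mathsf J$ be multiplication by $i$. Put $\Pi^*=\mathsf J^{-1}\Pi^T\mathsf J$ and $\Omega=\Pi-\Pi^*\in sp(2N,\mathbb R)$. Since $u^T\mathsf Ju=v^T\mathsf Jv=0$, we have $\Pi\Pi^*=\Pi^*\Pi=0$. Therefore

$$\Pi=\tfrac12(\Omega+\Omega^2),\qquad \operatorname{tr}\Omega^2=2p.$$

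The antisymmetric part $\Omega_-$ of $\Omega$ lies in $u(N)$, and $\operatorname{tr}(X\Omega)=2\operatorname{tr}(X\Pi)$ for $X\in u(N)$. It follows that

$$\|\Omega\|_{\rm HS}^2=2p+2\|\Omega_-\|_{\rm HS}^2\le2N+CN^2\max_X|\operatorname{tr}(X\Pi)|^2.$$

Together with (C3), this proves Lemma 6. ∎

## References

[1] D. Endesfelder, *Fokker-Planck description of the transfer matrix limiting distribution in the scattering approach to quantum transport*, arXiv:cond-mat/9603097 (1996).

[2] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); Sov. Phys. JETP **58**, 606 (1983).

[3] P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

[4] P. Markoš and B. Kramer, Ann. Physik **2**, 339 (1993); P. Markoš, J. Phys. I France **4**, 551 (1994).

[5] P. A. Mello and S. Tomsovic, Phys. Rev. B **46**, 15963 (1992).

[6] J. T. Chalker and M. Bernhardt, Phys. Rev. Lett. **70**, 982 (1993).

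[7] H. Schulz-Baldes, arXiv:math-ph/0405018; R. A. Römer and H. Schulz-Baldes, arXiv:cond-mat/0405125.

[8] A. Grabsch, arXiv:2611.34455 (2026).

[9] A. De Luca and P. Le Doussal, arXiv:2611.23981 (2026).

[10] P. V. Kuptsov and A. Politi, arXiv:1102.3141; D. Pazó, J. M. López, and A. Politi, arXiv:1311.7599.

[11] P. W. Brouwer, C. Mudry, and A. Furusaki, arXiv:cond-mat/9904201.

[12] J. Z. Imbrie and T. Spencer, J. Stat. Phys. **52**, 609 (1988); E. Bolthausen, Commun. Math. Phys. **123**, 529 (1989).

[13] F. Caravenna, R. Sun, and N. Zygouras, Ann. Appl. Probab. **27**, 3050 (2017).

[14] J. T. Cox, A. Greven, and T. Shiga, Probab. Theory Relat. Fields **103**, 165 (1995).

[15] C. Giardinà, J. Kurchan, F. Redig, and K. Vafayi, J. Stat. Phys. **135**, 25 (2009); M. Bauer, D. Bernard, and T. Jin, SciPost Phys. **6**, 045 (2019).

[16] É. Le Page, in *Probability Measures on Groups*, Lecture Notes in Math. **928** (Springer, 1982), p. 258.

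[17] Y. Benoist and J.-F. Quint, Ann. Probab. **44**, 1308 (2016).

[18] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, Invent. Math. **227**, 429 (2022).

[19] L. Hörmander, Acta Math. **119**, 147 (1967); J.-M. Bony, Ann. Inst. Fourier **19**, 277 (1969); K. Ichihara and H. Kunita, Z. Wahrsch. Verw. Gebiete **30**, 235 (1974).

[20] R. Z. Khas'minskii, Theory Probab. Appl. **4**, 309 (1959).
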